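# One Rotation: A Short Proof of the Risk Bound for m-Invariant Re-publication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The m-invariance principle of Xiao and Tao protects a dataset that is published repeatedly while tuples are inserted and deleted. Their main theorem concerns an adversary who knows the principle and everyone's quasi-identifiers and lifespans, and who regards all consistent reconstructions as equally likely. It states that this adversary recovers a given tuple's sensitive value with probability at most $1/m$. Their proof sorts the reconstructions into batches, compares sensitive values pairwise inside each batch, and sums over the batches.

This paper proves the same theorem, under the same assumptions, with one fixed permutation: rotate the tuples of every published group by one position. Repeated rotation turns any consistent reconstruction into $m$ consistent reconstructions that pairwise disagree about every tuple. At most one of them is right about a given tuple, and the bound follows by counting.

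**Keywords:** Privacy, Re-publication, m-invariance, Double counting.

## 1. INTRODUCTION

A publisher of personal records commonly hides each person in a *QI group*, a set of tuples whose quasi-identifier (QI) attributes, such as age, are coarsened to common intervals. When the data are released more than once, an adversary can compare a person's groups across releases. Xiao and Tao [8] counter this with *m-invariance*. Every group must hold at least $m$ tuples with distinct sensitive values, and all groups that host the same tuple must show the same set of values.

Table 1 shows two releases from a clinic with nine patients, all in their thirties. Ann appears in both releases, and every other patient appears in one. The last two columns are not published. The releases are 2-invariant, since both of Ann's groups show {*asthma*, *flu*}.

| Release | Group | Age | Disease | True owner | Owner after rotation |
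|---|---|---|---|---|---|
| 1 | $G_1$ | [30, 39] | asthma | Bea | Ann |
| 1 | $G_1$ | [30, 39] | flu | Ann | Bea |
| 1 | $G_2$ | [30, 39] | flu | Carl | Eve |
| 1 | $G_2$ | [30, 39] | gout | Dev | Carl |
| 1 | $G_2$ | [30, 39] | ulcer | Eve | Dev |
| 2 | $G_3$ | [30, 39] | asthma | Finn | Ann |
| 2 | $G_3$ | [30, 39] | flu | Ann | Finn |
| 2 | $G_4$ | [30, 39] | flu | Gus | Ida |
| 2 | $G_4$ | [30, 39] | gout | Hal | Gus |
| 2 | $G_4$ | [30, 39] | ulcer | Ida | Hal |

**Table 1: Two releases and two ways to explain them**

### 1.1 Motivation

The central guarantee of [8], stated there as Lemma 3, is that at most a fraction $1/m$ of the reconstructions open to the adversary give a tuple its true sensitive value. Inspecting one group does not establish this. Groups may overlap, so the adversary need not know which group hosts Ann. Moreover, changing her value forces changes for other people, and these can propagate to other releases.

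The proof in [8] fixes a target and proceeds in four steps:

1. It divides the reconstructions into batches according to the groups that host the target.
2. For each batch and each pair of values in those groups, it builds a map that exchanges the two values wherever they occur together.
3. It deduces that the values are equally frequent within the batch.
4. It adds up the resulting bounds over all batches.

The batches are there because the values available for exchange depend on where the target sits.

### 1.2 Contributions

We remove that dependence. Let every person move to the next disease in her or his own group, in alphabetical order, wrapping around at the end. The last column of Table 1 shows the result. It explains the releases as well as the truth does, and it is wrong about all nine patients.

This rule is defined from the published tables alone. It does not depend on the target, the target's groups, or a pair of values. We check once that it preserves consistency, and one double count then replaces the four steps above. The proof covers any number of releases, overlapping groups, groups of unequal size, and counterfeit tuples. It invokes no earlier result. The theorem, and the idea of permuting values within groups, are due to Xiao and Tao; our contribution is the shorter argument.

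Section 2 sets out the model. Section 3 defines the rotation and states the results, whose full proofs are in the appendix. Section 4 discusses earlier work, and Section 5 concludes.

## 2. FUNDAMENTAL DEFINITIONS

We use the model of [8]. Let $T(1), \dots, T(n)$ be snapshots of a finite table, and let $U(n)$ be their union. Each tuple $t \in U(n)$ has an identifier, QI values and a sensitive value. It is present, unchanged, exactly during a nonempty interval of timestamps, its *lifespan*.

**DEFINITION 1 (RELEASE).** *The **release** $T^*(j)$ is a finite table partitioned into **QI groups**, each with an ID and one interval per QI attribute. Each $t \in T(j)$ is represented by one published tuple. That tuple keeps the sensitive value of $t$ and lies in a group whose intervals cover the QI values of $t$; this group **hosts** $t$. All other published tuples are **counterfeits**, and their number in each group is public.*

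We write $U^*(n)$ for the disjoint union of the releases. Groups in different releases are regarded as different.

**DEFINITION 2 (m-INVARIANCE).** *The **signature** of a group is its set of sensitive values. The releases are **m-invariant** if*

1. *every group has at least $m$ tuples, no two with the same sensitive value; and*
2. *for each $t \in U(n)$, all groups hosting $t$ have the same signature.*

The adversary knows the releases, knows that m-invariance was enforced, and holds the following table.

**DEFINITION 3 (KNOWLEDGE TABLE).** *The table $B(n)$ has one row for each $t \in U(n)$, recording its identifier, QI values and lifespan. It also has one row for each counterfeit, recording its group ID and, as lifespan, the single timestamp of its release.*

*A row $b$ **admits** a group $G$ if $G$ is released during the lifespan of $b$ and either $b$ is a real row whose QI values $G$ covers, or $b$ is a counterfeit row that records the ID of $G$.*

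A reconstruction assigns an owner to every published tuple. To say which reconstructions are consistent, define the **label** of a published tuple as the pair

$$(\text{signature of its group},\ \text{its sensitive value}).$$

**DEFINITION 4 (REASONABLE SURJECTION).** *A map $f : U^*(n) \to B(n)$ is **reasonable** if, for every row $b$:*

- **(R1)** *the set $f^{-1}(b)$ lies within groups that $b$ admits, and has exactly one tuple in each release of the lifespan of $b$;*
- **(R2)** *all tuples of $f^{-1}(b)$ have the same label.*

*We say that $f$ **gives** $b$ the sensitive value shared by these tuples.*

This is exactly the notion in Definitions 10 and 13 of [8], with m-invariance as the deployed principle:

- Condition (R1) combines Conditions 3.1–3.3 of Definition 10 with Condition 1.2 of Definition 13. It implies surjectivity, because lifespans are nonempty.
- Equality of values in (R2) is Condition 1.1 of Definition 13.
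- Equality of signatures in (R2) is Condition 2 of Definition 13, which requires the reconstructed history to be m-invariant. Indeed, the first clause of m-invariance does not involve $f$, and the second says that the groups assigned to a real row share a signature. For a counterfeit row, which has only one preimage, (R2) is automatic.

**DEFINITION 5 (DISCLOSURE RISK).** *Let $n_{total}$ be the number of reasonable surjections. For $t \in U(n)$, let $n_{breach}(t)$ be the number that give the row of $t$ its true sensitive value. Then*

$$risk(t) = n_{breach}(t)/n_{total}.$$

For m-invariant releases the true assignment of owners is reasonable, so $n_{total} \ge 1$. The risk is the adversary's probability of being right when all reasonable surjections are equally likely, which is the random-worlds assumption [2].

**EXAMPLE 1.** In Table 1, every row admits every group released during its lifespan. Ann can take any of five labels, and the label determines her tuple in both releases. The other patients can then be placed in $4! \cdot 4!$ ways. Two of the five labels carry *flu*, so Ann's risk is $2/5$. ∎

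## 3. THEORY OF ROTATION

Throughout this section and the appendix, the releases are m-invariant. Section 3.1 introduces the rotation, and Section 3.2 uses it to bound the risk.

### 3.1 Rotating a Reconstruction

Fix any total order on the sensitive values.

**DEFINITION 6 (ROTATION).** *Let $\sigma$ be the permutation of $U^*(n)$ that sends each tuple to the tuple of the same group with the next larger sensitive value, and sends the tuple with the largest value to the one with the smallest. The **rotation** of a map $f : U^*(n) \to B(n)$ is $\rho(f) = f \circ \sigma^{-1}$.*

In words, whoever owned $x$ now owns $\sigma(x)$. The permutation $\sigma$ is well defined because the values in a group are distinct.

**EXAMPLE 2.** Under alphabetical order, $\sigma$ acts as *asthma* → *flu* → *asthma* in $G_1$ and $G_3$. It acts as *flu* → *gout* → *ulcer* → *flu* in $G_2$ and $G_4$. The successor of *flu* thus depends on the signature, but on nothing else. Ann's two groups share a signature, so she receives *asthma* in both releases. ∎

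**LEMMA 1.** *If $f$ is reasonable, then $f, \rho(f), \dots, \rho^{m-1}(f)$ are all reasonable, and they give each row of $B(n)$ $m$ different sensitive values.*

### 3.2 The Risk Bound

**THEOREM 1 (Xiao and Tao [8, Lemma 3]).** *If $T^*(1), \dots, T^*(n)$ are m-invariant, then $risk(t) \le 1/m$ for every $t \in U(n)$.*

The constant cannot be lowered. For a single release consisting of one group of $m$ real tuples, every tuple has risk $(m-1)!/m! = 1/m$.

### 3.3 Discussion

The proof uses the equality of signatures in (R2), and no proof can do without it. Suppose that in Table 1 we also counted maps that satisfy (R1) and only the equality of values. Ann could then take *flu* in $2 \cdot 2 = 4$ ways, and each other disease in one way. Every choice again has $4! \cdot 4!$ completions, so the fraction giving her *flu* would be $4/7 > 1/2$. Thus the adversary's knowledge of the principle, assumed in [8], is essential to the theorem.

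The exchange argument of [8] also shows that the target's value is exactly uniform within each batch. Theorem 1 does not need this, and bypassing it is what shortens the proof. Lemma 1 supplies a different by-product: $m$ complete explanations of the releases, any two of which disagree about every tuple.

## 4. RELATED WORK

Earlier work related to ours falls into three categories. The first consists of symmetry arguments. The closest is the proof of Xiao and Tao [8] described in Section 1.1. It leaves to the reader the check that an exchange preserves reasonableness; the corresponding check for rotation is included in our proof of Lemma 1. Xiao, Tao and Koudas [9] also exchange sensitive values within buckets, to analyze a one-time release against an adversary who knows the algorithm. Double counting over cyclic arrangements is a classical device, familiar from Katona's proof of the Erdős–Ko–Rado theorem [4]. We are not aware of an earlier proof of Theorem 1 by a single rotation.

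The second category extends m-invariance to records that change. Anjum and Raschia [1] propose τ-safety, and Li and Zhou [6] propose m-Distinct. The latter authors remark that their framework yields risk $1/m$ for m-invariance, because a record's candidate histories have equal weights. Those weights are assigned record by record as part of their model. They are not derived from a count of joint reconstructions, so the remark does not prove Theorem 1.

The third category examines the limits of such guarantees. Kifer [5] attacks schemes that rely on the random-worlds assumption. He, Barman and Naughton [3] describe equivalence attacks on m-invariant releases, and Wong et al. [7] study sensitive values that change over time. These threats lie outside Theorem 1, and our proof does not address them.

## 5. CONCLUSIONS

In the adversary model of [8], the $1/m$ bound follows from one permutation of the published tuples. Rotation keeps every owner in the same groups and sends equal labels to equal labels, so it preserves consistency. Each group has at least $m$ distinct values, so at most one of $m$ successive rotations is right about any tuple. A natural question is whether principles that allow sensitive values to change admit a similar permutation.

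## REFERENCES

[1] A. Anjum and G. Raschia. Anonymizing sequential releases under arbitrary updates. HAL report hal-00782376, 2013.

[2] F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artif. Intell.*, 87(1-2):75–143, 1996.

[3] Y. He, S. Barman, and J. Naughton. Preventing equivalence attacks in updated, anonymized data. In *ICDE*, 2011.

[4] G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory Ser. B*, 13:183–184, 1972.

[5] D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

[6] F. Li and S. Zhou. Challenging more updates: Towards anonymous re-publication of fully dynamic datasets. arXiv:0806.4703, 2008.

[7] R. C.-W. Wong, A. W.-C. Fu, J. Liu, K. Wang, and Y. Xu. Preserving individual privacy in serial data publishing. arXiv:0903.0682, 2009.

[8] X. Xiao and Y. Tao. m-Invariance: Towards privacy preserving re-publication of dynamic datasets. In *SIGMOD*, 2007.

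[9] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM Trans. Database Syst.*, 2010. arXiv:1003.5080.

## APPENDIX

**Proof of Lemma 1.** Rotation replaces each set $f^{-1}(b)$ by its image under $\sigma$. This preserves (R1), because $\sigma$ is a permutation that keeps each tuple in its group. It preserves (R2), because a tuple labeled $(S, v)$ goes to one labeled $(S, v')$, where $v'$ is the cyclic successor of $v$ in $S$. Hence every $\rho^k(f)$ is reasonable.

If $f(x) = b$, then $\rho^k(f)$ gives $b$ the value of $\sigma^k(x)$. The group of $x$ is a cycle of $\sigma$ with at least $m$ tuples, all with different values. So the values for $k = 0, \dots, m-1$ are distinct. ∎

**Proof of Theorem 1.** Form an array with one line $f, \rho(f), \dots, \rho^{m-1}(f)$ for each reasonable surjection $f$, and mark the entries that give the row of $t$ its true value. By Lemma 1, each of the $n_{total}$ lines has at most one mark.

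The map $\rho$ is injective, since $\sigma$ is invertible, so by Lemma 1 it permutes the finite set of reasonable surjections. Each of the $m$ columns therefore lists every reasonable surjection once, and has exactly $n_{breach}(t)$ marks. Thus $m \cdot n_{breach}(t) \le n_{total}$. ∎
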